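# Online Vertical Federated Learning When Sensing and Training Share the Same Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *online vertical federated learning* (OVFL) for *cooperative spectrum sensing* (CSS), each *secondary user* (SU) sends a quantized embedding to a *fusion center* (FC). The existing regret analysis evaluates the unquantized model, although the FC can only act on the bits it receives. We ask for the regret of the FC's actual decisions against the best fixed quantized model, when those same bits must also carry the training. For extractors that are bounded-size decision trees over location and signal strength, the answer depends on the number of SUs. With two SUs and an i.i.d. stream, the minimax regret is $\tilde\Theta(\sqrt T)$, as if all data were pooled. With any fixed number of three or more SUs, it is $\tilde\Theta(T^{3/5})$, for both i.i.d. and arbitrarily shifting streams. A dedicated training channel of $B\le T$ bits changes this to $\tilde\Theta(\min\{T^{3/5},T^{3/4}B^{-1/4}\})$. The lower bounds hold for all protocols, including those with unlimited memory, local computation and downlink.

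## I. Introduction

In CSS, several SUs observe a licensed band, and an FC combines their reports to infer the state of the *primary users* (PUs). Mobility and shadowing make the best reporting and fusion rules hard to know in advance. Wang and Xu [1] proposed OVFL to learn these rules from a stream. In each round, the SUs upload quantized embeddings, the FC broadcasts them, and each party updates its own part of the model.

For convex losses, [1] proves regret $O(\sqrt T)$ plus $T$ times a quantization error. Both sides of that comparison are unquantized models. In operation, however, the FC decides from quantized embeddings. It is therefore natural to charge the learner for these decisions and to compare it with the best fixed model that uses the same number of bits.

This comparison exposes a conflict. The comparator spends every bit on sensing. The learner must also use those bits to find out which combination of extractors works well, and any bit diverted to training may spoil a decision. What does this sharing cost?

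A generic solution is to pause occasionally and upload a raw sample. Label-efficient prediction [2] then gives regret $\tilde O(T^{2/3})$, the best bound for this problem that we can extract from earlier work. We improve on it and determine the optimal exponents. Our contributions are the following. (1) We give an algorithm with regret $\tilde O(T^{3/5})$ for any fixed number of SUs and any stream, without convexity. (2) For two SUs and i.i.d. data, we obtain $\tilde O(\sqrt T)$. This algorithm uses the information pattern of OVFL, in which each SU knows its own data exactly and the other's embedding in quantized form. (3) We prove that no protocol improves on the exponent $3/5$ with three SUs, and we determine the value of a separate training channel.

Section II reviews earlier work and Section III defines the problem. Section IV describes the algorithms, Section V states the bounds, and Section VI concludes. All proofs are in the appendices.

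## II. Related Work

### A. Cooperative Spectrum Sensing

Nguyen, Wainwright and Jordan [3] learn local quantizers and a fusion rule from a pooled training set. Online kernel methods for this task appear in [4]. Nayak, Raj and Kalyani [5] learn online how to weight the reports of given detectors. Our concern is the cost of training the local rules through the reporting channel itself.

### B. Vertical Federated Learning

Compressed-VFL [6] analyzes training with compressed embeddings on a fixed dataset, and error feedback [7] improves its guarantees. OVFL [1] extends compressed training to streams. These guarantees all concern the uncompressed model, so they neither imply nor conflict with ours.

### C. Online Learning with Limited Communication

The closest precedent for a shared channel is zero-delay source coding, where a single encoder must describe its changing quantizer within the message stream [8]. György and Neu [9] obtain regret $\tilde O(\sqrt T)$ there. A single encoder can evaluate every candidate code, whereas an SU cannot evaluate joint models by itself.

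Castiglioni, Lunghi and Marchesi study multivariate distribution functions under one-bit threshold feedback [10], obtaining regret $\tilde O(T^{7/10})$ for two-dimensional objectives [11]. Their data holders neither learn nor encode messages.

We use several established tools. Algorithm 1 combines linear-bandit estimation [12] with paid observations [2], [13]. Algorithm 2 uses action elimination [14] and optimal design [15]. The lower bound uses the monotonicity-testing argument of [16], the information direct sum of [17], and a two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [18].

## III. System Model

There are $K$ SUs and $T\ge2$ rounds, with one sample per round. SU $k$ observes $x_k^t\in\{1,\dots,n\}^Q$, for example its digitized location and received signal strength. Here $n\ge2$ is a power of two. The PU state $y^t$ lies in a finite set $\mathcal Y$, and the loss is a known function $l:\mathcal Y^2\to[0,1]$. Each round proceeds as follows.

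1. The SUs simultaneously send $b$ bits each, that is, one of $L=2^b$ symbols.
2. The FC makes a decision $\hat y^t$.
3. The label and all messages become known to everyone, as in [1].

A message may depend on everything its sender has seen and on shared or private randomness. We also allow a training channel: between rounds, the FC may request extra bits from SUs of its choice, up to $B\in[0,T]$ bits in total. These bits are also broadcast. The main case is $B=0$.

An *extractor* $\theta_k$ partitions the observation space into at most $S$ axis-parallel boxes and assigns a symbol $h_k(\theta_k;\cdot)$ to each box. We assume $S\ge L$. This class contains all $b$-bit threshold quantizers and all axis-aligned decision trees with $S$ leaves. A *head* $\theta_0$ is any map from $K$ symbols to $\mathcal Y$. Let $\mathcal C$ be the set of models $\Theta=(\theta_0,\dots,\theta_K)$, and define

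$$F_t(\Theta)=l\big(\theta_0(h_1(\theta_1;x_1^t),\dots,h_K(\theta_K;x_K^t)),\,y^t\big),$$

$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T l(\hat y^t,y^t)-\min_{\Theta\in\mathcal C}\sum_{t=1}^TF_t(\Theta)\Big].$$

The stream is either an arbitrary sequence fixed in advance or i.i.d. from an unknown joint law. The SUs' observations may be dependent.

We treat $K,b,Q,S,|\mathcal Y|$ as constants, so $\ln|\mathcal C|=O(\ln n)$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ln(nT)$.

## IV. Learning over the Sensing Channel

### A. Linear Representation

Both algorithms use vectors indexed by the dyadic boxes of $\{1,\dots,n\}^Q$. Let $u(x)$ indicate the dyadic boxes containing $x$.

Every interval is a disjoint union of at most $2\log_2n$ dyadic intervals. Hence each extractor's partition can be refined into at most $G=S(2\log_2n)^Q$ dyadic boxes. Fix such a refinement, and let $a(\theta_k,z)$ indicate its boxes with symbol $z$. Then

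$$\mathbf 1\{h_k(\theta_k;x)=z\}=\langle a(\theta_k,z),u(x)\rangle,\qquad \|u(x)\|^2\le G,\qquad \sum_z\|a(\theta_k,z)\|^2\le G.$$

With $e_y$ the standard basis of $\mathbb R^{\mathcal Y}$, put

$$v^t=e_{y^t}\otimes\bigotimes_ku(x_k^t),\qquad \psi(\Theta)=\sum_{y,z_1,\dots,z_K}l(\theta_0(z),y)\;e_y\otimes\bigotimes_ka(\theta_k,z_k).$$

Then $F_t(\Theta)=\langle\psi(\Theta),v^t\rangle$, and both vectors have squared norm at most $\Gamma=|\mathcal Y|G^K$.

We will also use the following consequence of $(s+\kappa)^2\ge4s\kappa$. For $\Sigma\succeq0$ and $\kappa>0$,

$$(\Sigma+\kappa I)^{-1}\Sigma(\Sigma+\kappa I)^{-1}\preceq I/(4\kappa).\tag{1}$$

### B. Any Number of SUs

The FC forms a ridge estimate from the loss of its own decision. Rare uploads remove the bias of this estimate. Let $d=KQ\log_2n$ be the number of bits in a raw sample, and set

$$\alpha=\max\{T^{-2/5},B/(dT)\},\qquad\kappa=\sqrt\alpha,\qquad\eta=\frac{\alpha^{1/4}}{2\Gamma\sqrt T}.$$

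**Algorithm 1.** Start with the uniform distribution $p$ on $\mathcal C$. In every round that is not paused, perform these steps.

1. *Sensing.* Publicly draw $\Theta^t\sim p$ and run it. This reveals $F_t(\Theta^t)$.
2. *Uploading.* Independently draw $Z_t\sim\mathrm{Bernoulli}(\alpha)$. If $Z_t=1$, upload the sample. Use the training channel if $d$ bits remain. Otherwise use the sensing channel, pausing for at most $d$ rounds and deciding arbitrarily meanwhile.
3. *Updating.* With $\Sigma_t=\mathbb E_{\Theta\sim p}[\psi(\Theta)\psi(\Theta)^\top]$, compute
$$\hat v^t=(\Sigma_t+\kappa I)^{-1}\big(F_t(\Theta^t)\psi(\Theta^t)+Z_tv^t/\kappa\big).$$
Multiply each $p(\Theta)$ by $\exp(-\eta\langle\psi(\Theta),\hat v^t\rangle)$ and normalize.

### C. Two SUs

For an i.i.d. stream, let $W_y=\mathbb E[\mathbf 1\{y^t=y\}u(x_1^t)u(x_2^t)^\top]$. The risk of a model is

$$R(\Theta)=\sum_{y,z_1,z_2}l(\theta_0(z_1,z_2),y)\;a(\theta_1,z_1)^\top W_y\,a(\theta_2,z_2).\tag{2}$$

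We split each bilinear form into pieces that one of the SUs can estimate locally. Let $\lambda=C_0\ln(nT)$ for a sufficiently large constant $C_0$, and let $\gamma=14L^2|\mathcal Y|G^2\lambda^{3/2}$.

**Algorithm 2.** Initially all models are active. In phase $J=1,2,\dots$, put $\epsilon=2^{-J}$. Let $\mathcal A_k$ be the set of vectors $a(\theta_k,z)$ arising from active models.

*1) Calibration.* Collect and upload $\lceil\lambda/\epsilon\rceil$ samples. Let $\Lambda_k$ be the diagonal matrix of the empirical probabilities of SU $k$'s dyadic boxes.

*2) Design.* For $0\le j\le J$, put $\kappa_j=2^{-j}$. Choose a distribution $p_{k,j}$ on $\mathcal A_k$ minimizing $\mathrm{tr}(\Lambda_kM_{k,j}^{-1})$, where

$$M_{k,j}=\Sigma_{k,j}+\kappa_jI,\qquad\Sigma_{k,j}=\mathbb E_{g\sim p_{k,j}}[gg^\top].$$

For $a\in\mathcal A_1$, define $r_j=\kappa_jM_{1,j}^{-1}a$ and $a_j=a-r_j$, with $r_{-1}=a$ and $a_{-1}=0$. Define $r'_j,a'_j$ likewise for $a'\in\mathcal A_2$. Telescoping $r_j^\top W_yr'_j$ gives

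$$a^\top W_ya'=\sum_{j=0}^J\Big[(a_j-a_{j-1})^\top W_yr'_{j-1}+r_j^\top W_y(a'_j-a'_{j-1})\Big]+r_J^\top W_yr'_J.\tag{3}$$

The *targets* of SU 1 are the numbers $r_i^\top W_ya'_j$, over all $a,a',y$, $0\le j\le J$ and $j-1\le i\le J$. The targets of SU 2 are the corresponding numbers $a_j^\top W_yr'_i$.

*3) Local estimation.* For each $j$, spend $\lceil\lambda G^3\epsilon^{-2}\rceil$ rounds as follows. Publicly draw $g\sim p_{2,j}$ and run an active model from which $g$ arises. The broadcast reveals $\langle g,u(x_2^t)\rangle$. SU 1 estimates $r_i^\top W_ya'_j$ by averaging

$$\mathbf 1\{y^t=y\}\,\langle r_i,u(x_1^t)\rangle\,\big(a'^\top M_{2,j}^{-1}g\big)\,\langle g,u(x_2^t)\rangle.\tag{4}$$

Repeat with the SUs' roles exchanged.

*4) Reporting.* Let $\mathcal N$ be the set of matrices with entries in $\epsilon\mathbb Z_{\ge0}$ and entry sum at most $2G^2$. For each $y$, each SU finds the member of $\mathcal N$ that, substituted for $W_y$, minimizes the largest discrepancy from its estimates. It sends this matrix over the sensing channel.

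*5) Elimination.* Estimate the risks from the reports using (2) and (3), dropping the last term of (3). Deactivate every model whose estimate exceeds the smallest by more than $2\gamma\epsilon$.

Decisions during steps 1 and 4 are arbitrary.

## V. Regret Analysis

Write $B_+=\max\{B,T^{3/5}\}$.

### A. Upper Bounds

**Theorem 1.** *For every $K$ and every stream fixed in advance, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le(2\Gamma\ln|\mathcal C|+2d+1)\sqrt T\,\alpha^{-1/4}=\tilde O\big(T^{3/4}B_+^{-1/4}\big).$$

*In particular, $\mathrm{Reg}_T=\tilde O(T^{3/5})$ when $B=0$.*

*Proof.* See Appendix A.

This bound allows arbitrary mobility and changes in shadowing, and it holds with one bit per SU per round.

**Theorem 2.** *For $K=2$, $B=0$ and every i.i.d. stream, Algorithm 2 satisfies $\mathrm{Reg}_T=\tilde O(\sqrt T)$.*

*Proof.* See Appendix B.

With fair-coin labels and 0–1 loss, the better constant decision beats any learner by $\Omega(\sqrt T)$ in expectation, even if the data are pooled. Thus sharing the channel costs two SUs at most logarithmic factors.

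### B. Lower Bound

**Theorem 3.** *Let $K\ge3$, $n\ge T^{1/5}+2^b$ and $\mathcal Y=\{0,1\}$, with 0–1 loss. There is a constant $c_b>0$, depending only on $b$, such that every protocol has an i.i.d. stream on which*

$$\mathrm{Reg}_T\ge c_b\,\frac{T^{3/4}B_+^{-1/4}}{\ln^2T}.$$

*Proof.* See Appendices C–E.

Theorems 1 and 3 match up to logarithmic factors. A training channel therefore leaves the exponent unchanged until it carries about $T^{3/5}$ bits. Recovering regret $\tilde O(\sqrt T)$ requires nearly $T$ bits.

Informally, the hard instances force three SUs to agree on one of $m$ thresholds. One threshold is better by $\epsilon$, but the strong evidence for it cancels in each SU's own view. Finding it by trial takes $m/\epsilon^2$ rounds, and finding it by exchanging data takes $1/(m\epsilon^2)$ bits. Not finding it costs $T\epsilon$. These quantities balance at $m=T^{1/5}$ and $\epsilon=T^{-2/5}$. The proof must also exclude protocols that hide training messages in small changes to their quantizers.

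## VI. Conclusion

When embeddings must serve both sensing and training, the optimal regret exponent on i.i.d. streams is $1/2$ for two SUs and $3/5$ for any larger fixed number. The latter exponent persists under arbitrary objective shift.

Several questions remain. For two SUs and arbitrary streams, our bounds leave the exponent between $1/2$ and $3/5$. Our upper bounds do not cover general neural extractors. Finally, the algorithms enumerate the model class and upload a vanishing fraction of raw samples when $B=0$. We have not evaluated them experimentally, and practical or private versions need further work.

## Appendix A: Proof of Theorem 1

Whether round $t$ is paused is determined by earlier randomness. In an unpaused round, conditionally on the past,

$$\mathbb E\hat v^t=(\Sigma_t+\kappa I)^{-1}(\Sigma_tv^t+\kappa v^t)=v^t.$$

Thus $\hat F_t(\Theta)=\langle\psi(\Theta),\hat v^t\rangle$ is unbiased. Write $p_t$ for the current distribution. By (1),

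$$\mathbb E\langle p_t,\hat F_t^2\rangle=\mathbb E\big[\hat v^{t\top}\Sigma_t\hat v^t\big]\le\frac{2\Gamma+2\alpha\Gamma/\kappa^2}{4\kappa}=\frac\Gamma\kappa.$$

Also $\eta|\hat F_t|\le2\eta\Gamma/\alpha=\alpha^{-3/4}T^{-1/2}\le1$. The standard exponential-weights bound, with sums over unpaused rounds, gives for every $\Theta$

$$\sum_t\big(\langle p_t,\hat F_t\rangle-\hat F_t(\Theta)\big)\le\frac{\ln|\mathcal C|}\eta+\eta\sum_t\langle p_t,\hat F_t^2\rangle.$$

Take $\Theta$ optimal for the whole stream and take expectations. The unpaused rounds contribute at most $(2\Gamma\ln|\mathcal C|+1)\sqrt T\alpha^{-1/4}$.

The number of uploads is dominated by a $\mathrm{Binomial}(T,\alpha)$ variable. If $\alpha=T^{-2/5}$, its mean is $\sqrt T\alpha^{-1/4}$. Otherwise the training channel carries $\lfloor\alpha T\rfloor$ uploads, and the expected excess is at most $1+\sqrt T$. In both cases, paused rounds contribute at most $2d\sqrt T\alpha^{-1/4}$.

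Finally, $\alpha\ge B_+/(dT)$ gives the stated rate. ∎

## Appendix B: Proof of Theorem 2

Phase $J$ starts only if $4^{J-1}\le T$. The numbers of boxes and targets are polynomial in $nT$. Each sampling estimate below fails with probability $e^{-\Omega(\lambda)}$, so for large $C_0$ they all hold with probability at least $1-1/T$. Failure contributes at most one to the regret.

*Residuals.* By Chernoff's bound, every dyadic box $D$ satisfies $\Pr(x_k\in D)\le2\Lambda_k(D,D)+\epsilon$. Also $\mathrm{tr}\,\Lambda_k\le G$.

Drop the indices $k,j$ from the matrices. At the optimal design, the derivative of the objective toward the point mass at any $a\in\mathcal A_k$ is nonnegative. Together with (1), this gives

$$a^\top M^{-1}\Lambda M^{-1}a\le\mathrm{tr}(\Lambda M^{-1}\Sigma M^{-1})\le G/(4\kappa_j).$$

Both $r_j$ and $a_j$ have squared norm at most $G$, and $u(x)$ has at most $G$ ones. By Cauchy–Schwarz,

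$$\mathbb E\langle r_j,u(x_1)\rangle^2\le G\big(2r_j^\top\Lambda_1r_j+\epsilon G\big)\le2G^2\kappa_j.\tag{5}$$

The final bound also holds for $j=-1$, with $\kappa_{-1}=2$, and for SU 2. In particular, the last term of (3) has magnitude at most $2G^2\epsilon$.

*Estimates.* Since $a'_j=\Sigma_{2,j}M_{2,j}^{-1}a'$, expression (4) has mean $r_i^\top W_ya'_j$. Its first and last factors lie in $\{0,1\}$, and $g$ is independent of the sample. By (1), (5) and $i\ge j-1$, its second moment is at most

$$2G^2\kappa_i\cdot G/(4\kappa_j)\le G^3.$$

Its magnitude is at most $G^2/\epsilon$. Bernstein's inequality shows that every target is estimated within $\epsilon$.

*Reports.* The entries of $W_y$ are nonnegative and sum to at most $G^2$. Round them independently and without bias to adjacent multiples of $\epsilon$. By Markov's inequality, the result lies in $\mathcal N$ with probability at least $1/2$.

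Each target is a linear functional of $W_y$ with Frobenius norm at most $G$. By Hoeffding's inequality, rounding changes it by more than $\epsilon G\sqrt\lambda$ with probability at most $2e^{-2\lambda}$. Hence some member of $\mathcal N$ matches all targets within $\epsilon G\sqrt\lambda$. The reported matrix therefore matches the sender's targets within $3\epsilon G\sqrt\lambda$. It can be described with $O(G^2\epsilon^{-1}\ln n)$ bits.

*Regret.* By (2) and (3), all active risks are estimated within $\gamma\epsilon$. A risk minimizer survives, and every survivor has excess risk at most $4\gamma\epsilon$.

In phase $J$, step 3 thus uses $\tilde O(4^J)$ rounds, each with excess risk at most $8\gamma2^{-J}$. Steps 1 and 4 use $\tilde O(2^J)$ rounds. Summing over phases gives $\tilde O(\sqrt T)$ against the risk minimizer. By Hoeffding's maximal inequality, passing to the best model in hindsight adds $O(\sqrt{T\ln|\mathcal C|})$. ∎

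## Appendix C: Hard Instances and Proof of Lemma 1

We use three SUs and one coordinate of each observation. All other coordinates, and the observations of all other SUs, are constant. From now on, constants depend only on $b$, the integer $m$ is sufficiently large, and $0<\rho\le1/m$.

Name the symbols $\mathcal Z=\{1-L/2,\dots,L/2\}$. Name $L+m+1$ observation values, in increasing order,

$$A_{1-L/2},\dots,A_0,\quad0,1,\dots,m,\quad A_1,\dots,A_{L/2}.$$

The $A_z$ are *anchors*, and the remaining values are *interior points*. For $0\le j\le m+1$, define

$$q_j(A_z)=z,\qquad q_j(i)=\mathbf 1\{i\ge j\},\qquad\phi^*(z_1,z_2,z_3)=\mathbf 1\{z_1+z_2+z_3\ge3\}.$$

The *canonical* models $\Theta_j=(\phi^*,q_j,q_j,q_j)$ belong to $\mathcal C$.

Put $\beta=1/(8L^3)$. The laws $P_0,\dots,P_m$ are mixtures of three components and differ only in the third.

**Anchor component (weight $1-2\beta$).** Draw $z$ uniformly from $\mathcal Z^3$. Output $(A_{z_1},A_{z_2},A_{z_3})$ with label $\phi^*(z)$.

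**Order component (weight $\beta$).** Draw an ordered pair $(k,k')$ of distinct SUs uniformly. Draw interior points $i\le i'$ with probability $1/(Z(i'-i+1))$, where $Z$ normalizes. Output a uniform entry of the following list, written in the order SU $k$, SU $k'$, remaining SU, label:

$$(i,A_1,A_1;0),\qquad(i,i',A_1;1).$$

If $L\ge4$, the list also contains two copies each of

$$(i,A_0,A_1;0),\quad(A_0,i',A_1;0),\quad(i,A_1,A_2;1),\quad(A_1,i',A_2;1).$$

**Hidden component (weight $\beta$).** Draw $i\in\{1,\dots,m\}$ and $\sigma,\xi\in\{\pm1\}^3$ independently and uniformly. SU $k$ observes:

| | $\xi_k=-1$ | $\xi_k=+1$ |
|---|---|---|
| $\sigma_k=+1$ (*far*) | $A_0$ | $A_1$ |
| $\sigma_k=-1$ (*near*) | $i-1$ | $i$ |

Let $c(\sigma)$ equal $0,0,\tfrac12,-1$ when $0,1,2,3$ SUs are near, respectively. Under $P_j$, the sign $Y=2y-1$ satisfies

$$\mathbb E[Y\mid i,\sigma,\xi]=\rho\,\mathbf 1\{i=j\}\,c(\sigma)\,\xi_1\xi_2\xi_3.\tag{6}$$

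In particular, this label is a fair coin under $P_0$.

A *rule* $(\phi,s_1,s_2,s_3)$ consists of an arbitrary head and arbitrary maps from these observation values to symbols. We name each SU's symbols by $\mathcal Z$ in increasing order of the number of ones in the corresponding slice of $\phi$, with ties broken in a fixed way. This naming depends only on $\phi$.

Let $R_j$ denote risk under $P_j$, and define the metric

$$\mathrm{dist}(s,s')=\mathbf 1\{s,s'\text{ differ on an anchor}\}+\tfrac1m\#\{i:s(i)\ne s'(i)\}.$$

With $h=\sum_{r=1}^{m+1}1/r$, we have $Z=(m+2)h-(m+1)$, so $(m+1)h/2\le Z\le(m+1)h$. An SU therefore observes any given interior point with probability at most $2\beta h/Z+\beta/m\le1/m$. Consequently,

$$P_0\big(s(x_k)\ne s'(x_k)\big)\le\mathrm{dist}(s,s').\tag{7}$$

**Lemma 1.** *There is a constant $C_1$ for which the following hold.*

*(a) All canonical models minimize $R_0$ over all rules. If a rule has excess $R_0$-risk $\Delta$, then some $J$ satisfies $\mathrm{dist}(s_k,q_J)\le C_1\Delta\ln m$ for all $k$.*

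*(b) For $1\le j\le m$, every rule other than $\Theta_j$ has $R_j$-risk at least $R_j(\Theta_j)+\epsilon$, where $\epsilon=\beta\rho/(128m)$.*

*Proof.* (a) A canonical model makes no anchor error and exactly one error on each order list. Every rule has error probability $1/2$ on the hidden component. Thus all canonical risks are equal and at most $\beta$.

A rule with an anchor error has risk at least $(1-2\beta)/L^3\ge6\beta$. Then $\Delta\ge5\beta$, and the claim follows from $\mathrm{dist}\le3$.

Suppose there is no anchor error. The number of ones in $\phi^*(z,\cdot,\cdot)$ is strictly increasing in $z$. Hence each $s_k$ is a bijection on the anchors, and our naming gives $s_k(A_z)=z$ and $\phi=\phi^*$. By inspection, the rule makes exactly one error on an order list if

$$0\le s_k(i)\le s_{k'}(i')\le1,$$

and at least two otherwise.

Call $i\le i'$ *violated* if this condition fails for some $k\ne k'$. Let $\nu$ be the sum of $1/(i'-i+1)$ over violated pairs. There are six ordered pairs of SUs and at most ten list entries, so $\Delta\ge\beta\nu/(60Z)$.

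Call $i$ *bad* if, in some interval of interior points with endpoint $i$, at least half the points form a violated pair with $i$. The violated pairs containing a bad point have total weight at least $1/2$. There are therefore at most $4\nu$ bad points.

If $i$ is not bad, the one-point interval shows that $s_1(i)=s_2(i)=s_3(i)\in\{0,1\}$. If $i<i'$ are not bad, some $p\in[i,i']$ forms a violated pair with neither. Then $s_1(i)\le s_2(p)\le s_1(i')$. Thus all three maps agree with one $q_J$ outside the bad points, and

$$\mathrm{dist}(s_k,q_J)\le4\nu/m\le240Z\Delta/(\beta m)\le C_1\Delta\ln m.$$

(b) Only hidden samples with index $j$ distinguish $R_j$ from $R_0$. On these samples, $\Theta_j$ decides 1 exactly when $\xi=(1,1,1)$. Its signed decision has correlation $1/4$ with $\xi_1\xi_2\xi_3$, and $\mathbb Ec(\sigma)=1/16$. Hence

$$R_0(\Theta_j)-R_j(\Theta_j)=\frac\beta m\cdot\frac\rho2\cdot\frac1{64}=\epsilon.$$

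For $J\ne j$, the decision of $\Theta_J$ ignores $\xi_k$ whenever SU $k$ is near. Thus $R_j(\Theta_J)=R_0(\Theta_J)$.

By the proof of (a), a noncanonical rule has $\Delta=\Omega(1/(m\ln m))$. For every rule, $|R_j-R_0|\le\beta\rho/(2m)\le1/m^2$, which is smaller than this gap for large $m$. ∎

## Appendix D: Proof of Lemma 2

We use the following result of [18, inequality (10), from Theorems 4 and 5]. Suppose two parties hold sign vectors $X,X'$ whose coordinate pairs are i.i.d., with uniform marginals and correlation $\rho$. For every interactive protocol with private randomness and transcript $\Pi$,

$$D(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2I_{P^\rho}(\Pi;X,X').\tag{8}$$

We need a three-party version in which information is measured under the *independent* law. All information quantities are in nats.

Suppose each two of three parties share finitely many pairs of uniform signs, with each party holding one sign of each such pair. Different pairs are independent. The correlation within every pair is $0$ under $\mu_0$ and $\rho$ under $\mu_\rho$. Write $U=(U_1,U_2,U_3)$ for the parties' inputs.

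**Lemma 2.** *Consider a blackboard protocol with private coins, public coins $\omega$, and at most $N$ messages from finite alphabets. For every $\tau>0$, the laws of $(\omega,\Pi)$ under $\mu_0$ and $\mu_\rho$ have total variation distance at most*

$$\frac{I_{\mu_0}(U;\Pi\mid\omega)+3}{\tau}+\rho\sqrt{6\tau+2\ln(N+1)}.$$

*Proof.* The bound is affine in the information term, so it suffices to prove it for fixed $\omega$. For every partial transcript $\pi$ of positive probability, the product structure of protocols gives

$$\Pr(\pi\mid u)=\mu_0(\pi)\prod_{k=1}^3f_k(\pi,u_k),\qquad f_k(\pi,u_k)=\frac{\mu_0(\pi\mid u_k)}{\mu_0(\pi)}.$$

The factor $f_k$ is known to party $k$ and changes only when that party speaks. Modify the protocol so that a party writes "stop" and ends the protocol whenever its next message would make $f_k>e^\tau$.

Under $\mu_0$ in the original protocol, $1/f_k$ is a supermartingale starting at one, for the filtration generated by $U_k$ and the transcript. Thus $\ln f_k$ is a submartingale. Its final mean is $I(U_k;\Pi)$, and its negative part has mean at most $\mathbb E[1/f_k]\le1$. Doob's inequality and independence of the inputs give

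$$\mu_0(\text{stop})\le\sum_k\frac{I(U_k;\Pi)+1}\tau\le\frac{I_{\mu_0}(U;\Pi)+3}\tau.$$

Let $\tilde\pi$ be a transcript of the modified protocol, and let $\pi$ be $\tilde\pi$ without its stop symbol. Then $\Pr(\tilde\pi\mid u)\le e^{3\tau}\mu_0(\pi)$ for every $u$. The weights $\mu_0(\pi)$ sum to at most $N+1$, since each depth of the protocol tree contributes at most one. Normalizing them to a reference distribution shows that, under *every* input law,

$$I(U;\tilde\Pi)\le3\tau+\ln(N+1).$$

Now turn on the correlations in two steps. First correlate the pairs shared by parties 2 and 3, and apply (8) to the division $\{2\}$ versus $\{1,3\}$. All other signs are private coins. Next correlate the remaining pairs, and apply (8) to $\{1\}$ versus $\{2,3\}$. The pairs already correlated are private coins of the second group.

By Pinsker's inequality, the two steps change the law of $\tilde\Pi$ by at most $\rho\sqrt{6\tau+2\ln(N+1)}$ in total variation. The two protocols agree unless a stop occurs. So for any event $E$ of the original transcript, $\mu_0(E)-\mu_\rho(E)$ is at most this quantity plus $\mu_0(\text{stop})$. ∎

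## Appendix E: Proof of Theorem 3

Set

$$m=\Big\lfloor\tfrac1{10}\sqrt{T/B_+}\Big\rfloor,\qquad\tau=T/m^3,\qquad\rho=\frac1{100\sqrt\tau}.$$

If $m$ is below a sufficiently large constant, the fair-coin bound $\Omega(\sqrt T)$ proves the theorem. Otherwise $m+1\le T^{1/5}$, $\tau\ge T^{2/5}$ and $\rho\le1/m$, so Appendix C applies.

**Step 1: Low regret identifies the instance.** Suppose a protocol has regret at most $\mathcal R$ under each of $P_0,\dots,P_m$. The history before round $t$ determines a rule $(\phi^t,s_1^t,s_2^t,s_3^t)$. Let $\mathcal R_j$ be the expected sum of these rules' excess risks under $P_j$. Then $\mathcal R_j\le\mathcal R$.

Excess risks are nonnegative by Lemma 1. We can therefore fix all the protocol's coins so that

$$\mathcal R_0+\frac1m\sum_{j=1}^m\mathcal R_j\le2\mathcal R.$$

Any additional SUs now send functions of the public history and can be ignored.

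At the end, let SU 1 announce the index $\hat\jmath\in\{1,\dots,m\}$ for which $s_1^t=q_{\hat\jmath}$ in more than half the rounds, or $0$ if there is none. Lemma 1(b) gives

$$\frac1m\sum_{j=1}^mP_j(\hat\jmath=j)\ge1-\frac{4\mathcal R}{\epsilon T}.\tag{9}$$

**Step 2: Simulation by a blackboard protocol.** For every index $i\in\{1,\dots,m\}$, every round, and every two SUs, supply an input pair of signs. Let $U^i$ collect the pairs with index $i$. Under $\mu_0$, all signs are independent and uniform. Under $\mu_j$, exactly the pairs in $U^j$ have correlation $\rho$.

Let $\mathcal G_t$ consist of the public coins used and the messages written before round $t$. The simulation uses a $\mathcal G_t$-measurable index $J_t$, specified in Step 3. It generates a sample for which each SU knows its own observation, while the label and all three symbols $q_{J_t}(x_k^t)$ are public.

Choose the mixture component publicly. Generate anchor and order samples entirely in public. For a hidden sample, draw $i$ and $Y$ publicly and uniformly.

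To *plant* a public sign $\zeta$ in two SUs, take their input pair for index $i$ and round $t$, and multiply its second sign by $\zeta$. Under $\mu_j$, the resulting signs $s,s'$ have density $1+\rho\mathbf 1\{i=j\}\zeta ss'$ relative to uniform. There are two cases.

*Case $i\ne J_t$.* Draw $\sigma$ publicly. With probability $1-|c(\sigma)|$, decided publicly, draw $\xi$ publicly too. Otherwise select the first two near SUs, draw the remaining SU's sign $\xi_h$ publicly, and generate the selected SUs' $\xi$-signs by planting $\mathrm{sgn}(c(\sigma))Y\xi_h$. This reproduces (6). The symbol of a near SU is $\mathbf 1\{i>J_t\}$, and the sign of a far SU is public.

*Case $i=J_t$.* Draw $\xi$ publicly, which determines all three symbols. Checking the four possible numbers of near SUs gives the identity

$$c'(\sigma):=c(\sigma)-\tfrac12\mathbf 1\{\text{all far}\}=\tfrac14\big(\sigma_1\sigma_2\sigma_3-\sigma_1\sigma_2-\sigma_1\sigma_3-\sigma_2\sigma_3\big).\tag{10}$$

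Choose one of these four signed monomials publicly and uniformly. Write it as $\zeta\sigma_k\sigma_{k'}$, where $\zeta$ is either $-1$ or the third sign $\sigma_h$. Draw $\sigma_h$ publicly, and generate $\sigma_k,\sigma_{k'}$ by planting $\zeta Y\xi_1\xi_2\xi_3$. This reproduces (6) with $c'$ in place of $c$. It is possible because (10) has no constant or linear term.

The SUs run the learning protocol on these samples. They write its sensing messages, training bits and final announcement on the blackboard $\Pi$, using at most $4T+1$ messages. Let $\omega$ denote all public coins.

Conditionally on everything used in earlier rounds, the new sample has law $P_0$ under $\mu_0$. Under $\mu_j$, it has law $P_j$ if $J_t\ne j$, and a modified law $P'_j$ if $J_t=j$.

The last two laws differ only on the 16 points of $\{A_0,A_1\}^3\times\{0,1\}$. Each has $P_j$-mass at least $\beta/128$, and its mass changes by $\beta\rho/(256m)$. Therefore

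$$D(P'_j\|P_j)\le\chi^2(P'_j\|P_j)\le\rho^2/m^2.\tag{11}$$

**Step 3: Low regret limits information.** Work under $\mu_0$. Define $J_t$ recursively as a minimizer of $\mathbb E[\mathrm{dist}(s_2^t,q_J)\mid\mathcal G_t]$ over $J$. The same function of $\mathcal G_t$ is used under every $\mu_j$.

Let $\Delta_t$ be the excess $R_0$-risk of the current rule, and put $e_t=C_1\Delta_t\ln m$. By Lemma 1(a), the three maps are within $2e_t$ of one another. The canonical quantizer nearest to $s_1^t$ is therefore within $3e_t$ of $s_2^t$.

Independent inputs remain independent conditionally on a blackboard transcript and public coins. Thus $s_1^t$ and $s_2^t$ are independent given $\mathcal G_t$. Averaging over $s_1^t$ shows that the minimum defining $J_t$ is at most $3\mathbb E[e_t\mid\mathcal G_t]$. By the triangle inequality and (7),

$$\delta_{k,t}:=\mu_0\big(s_k^t(x_k^t)\ne q_{J_t}(x_k^t)\big)\le5\mathbb Ee_t,\qquad\sum_{k,t}\delta_{k,t}\le30C_1\mathcal R\ln m.$$

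The symbol $q_{J_t}(x_k^t)$ and the naming of symbols are determined by $\omega$ and earlier messages. By Fano's inequality, the corresponding message has conditional entropy at most

$$\delta_{k,t}\ln(eL/\delta_{k,t})\le\delta_{k,t}\ln(LT)+1/T.$$

The training bits contribute at most $B$, and the final announcement at most $\ln(m+1)$. Since the blocks $U^j$ are independent, there is a constant $C_2$ such that

$$\sum_{j=1}^mI_{\mu_0}(U^j;\Pi\mid\omega)\le H_{\mu_0}(\Pi\mid\omega)\le\mathcal H:=B+C_2(\mathcal R+1)\ln^2T.\tag{12}$$

**Step 4: Combining the bounds.** Let $N_j=\#\{t:J_t=j\}$, and define

$$E_j=\{\hat\jmath=j\}\cup\{N_j>10T/m\}.$$

This event is determined by $(\omega,\Pi)$. At most $1+m/10$ of the events $E_1,\dots,E_m$ occur on any outcome.

Apply Lemma 2 to $U^j$, treating the other blocks as private coins. Averaging over $j$ and using (12) gives

$$\frac1m\sum_j\mu_j(E_j)\le\frac1m+\frac1{10}+\frac{\mathcal H/m+3}\tau+\rho\sqrt{6\tau+2\ln(4T+2)}\le\frac15+\frac{\mathcal Hm^2}T,\tag{13}$$

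for sufficiently large $m$.

To return to the true stream, follow the simulation under $\mu_j$ until just before the count of rounds with $J_t=j$ would exceed $10T/m$. From then on, supply fresh $P_j$ samples.

By (11), the chain rule and convexity, this sample sequence has divergence at most $10T\rho^2/m^3=10^{-3}$ from $P_j^{\otimes T}$. On this sequence, the probability of $\hat\jmath=j$ is at most $\mu_j(E_j)$. Pinsker's inequality gives

$$P_j(\hat\jmath=j)\le\mu_j(E_j)+0.03.$$

Combining this with (9), (13) and $Bm^2/T\le0.01$ yields

$$\frac{4\mathcal R}{\epsilon T}+\frac{C_2(\mathcal R+1)m^2\ln^2T}T\ge\frac12.$$

Here $\epsilon T=\beta\sqrt{Tm}/12800$, and $T/m^2\ge\sqrt{Tm}$ because $m^5\le T$. Hence

$$\mathcal R=\Omega\Big(\frac{\sqrt{Tm}}{\ln^2T}\Big)=\Omega\Big(\frac{T^{3/4}B_+^{-1/4}}{\ln^2T}\Big).\qquad∎$$
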